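# What Unlabeled Data Are Worth in Context: Minimax Rates for Arbitrary Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Yang (2025) showed that a transformer with chain-of-thought (CoT) prompting can exploit unlabeled examples by running expectation-maximization (EM) on well-separated Gaussian classes. We determine what unlabeled data are worth for $C$ Gaussian classes in $\mathbb R^d$ with *arbitrary* means. With polynomially many unlabeled examples, $\Theta(C/\varepsilon^2)$ labels are necessary and sufficient for excess risk $\varepsilon$. Without them, $\Theta(Cd/\varepsilon^2)$ are needed. In high dimension we also find the number of unlabeled examples that buys this saving. It is $Cd/\varepsilon^4$ up to logarithmic factors, and up to an absolute constant when $\varepsilon\le C^{-1/4}$. The main step shows that polynomially many unlabeled examples determine the vector of class posteriors *up to a rotation*, even when they cannot determine the means. A two-layer transformer with polynomial-time token-wise maps finds this representation and attains the optimal number of labels in $O(\log^2(C/\varepsilon))$ CoT steps.

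## 1 Introduction

In-context learning (ICL) lets a transformer solve a new task from demonstrations in its prompt. Labels for these demonstrations are often scarce, while unlabeled inputs are plentiful. Liu and Yang (2025) therefore proposed *augmented ICL*, in which the prompt holds $N$ labeled and $M$ unlabeled examples. For Gaussian classes they built a transformer that emulates EM, and bounded its excess risk by $O(1/\sqrt{N+\mathrm{poly}(M)})$.

That analysis recovers the class means. It requires the classes to be well separated, and its constants depend on the instance. Once classes overlap, recovering the means from unlabeled data can take a number of examples exponential in the number of classes. Overlapping classes are also the ones that make supervised learning hard. This leaves the following question.

> *With no assumption on the class means, how many labels can unlabeled data save, how much unlabeled data does this take, and can the saving be realized efficiently in context?*

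Our contributions are as follows.

- **The posterior up to a rotation.** From polynomially many unlabeled examples, a transformer with CoT computes the posterior vector $(\mathbb P(y=i\mid x))_{i\le C}$ up to one unknown orthogonal matrix (Theorem 4.1). One linear attention step over the labeled examples then has excess risk at most $\sqrt{2C/N}+\varepsilon$ (Corollary 4.2). The number of labels needed per class thus depends on neither $d$ nor $C$.

- **Sharp dependence on the unlabeled sample.** Once $M\gtrsim C^2d+\mathrm{poly}(C/\varepsilon)$, a transformer attains excess risk
$$O\Big(\sqrt{C/N}+(Cd/M)^{1/4}\Big)+\varepsilon$$
in polynomial time, with an absolute constant and for all means (Theorem 4.3).

- **Minimax optimality.** Both terms are necessary whenever unlabeled data improve on the supervised rate (Theorem 5.1). Without computational limits, the condition $M\gtrsim C^2d$ can be dropped at a logarithmic cost (Theorem 5.2). This gives the whole trade-off between $N$ and $M$ in high dimension (Corollary 5.3).

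## 2 Related Works

**ICL with Unlabeled Data.** We use the data model and CoT format of Liu and Yang (2025). Li et al. (2025) show that deep linear attention can exploit unlabeled data for two classes. Lutz et al. (2026) study semi-supervised prompts through the layerwise dynamics of transformers.

**Semi-supervised Classification.** The classical approach learns the components and then uses labels to name them (Castelli and Cover, 1995; Ratsaby and Venkatesh, 1995; Dan et al., 2018). It needs estimable components. The closest minimax result is that of Ţifrea et al. (2023). For two classes with means $\pm\theta$ and $|\theta|=s$, under conditions on the sample sizes, they obtain the rate $e^{-s^2/2}\min\{s,d/(sN+s^3M)\}$. Our lower bound is a direct sum of such binary problems. For $C$ classes, projecting on the principal subspace (Vempala and Wang, 2004) and then averaging labeled examples uses $O(C^2/\varepsilon^2)$ labels. We know of no earlier bound linear in $C$ for arbitrary means with polynomially many unlabeled examples.

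**Learning Gaussian Mixtures.** Parameter recovery needs superpolynomially many samples at separation $o(\sqrt{\log C})$ (Regev and Vijayaraghavan, 2017). Density estimation is possible in polynomial time. Diakonikolas and Kane (2024) showed this for means of norm $O(\sqrt{\log C})$, using the iterated projections of Liu and Li (2022). Tuan and Hiep (2026) treat arbitrary means by splitting a sample into independent views, selecting a cell with one view, and resumming a local Hermite series. We use all of these devices, along with the refinement of centers across noise levels due to Gatmiry et al. (2024). A density estimate does not provide a classifier, so we prove the class-by-class versions that we need.

**Two-view Representations.** If two views are independent given the class, unlabeled pairs yield features in which the posterior *given one view* is linear, under a rank condition (Ando and Zhang, 2007; Lee et al., 2021; see also Tosh et al., 2021). Two views made from a single Gaussian example each have twice its noise variance. That theory therefore reaches only the Bayes risk of a noisier problem. We use the same low-rank structure but recover the posterior of the original problem.

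## 3 Preliminaries

**Notations.** The letters $K$ and $c$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. The standard Gaussian density is $\varphi$, and $\|\cdot\|_1$ is the Lebesgue $L^1$ norm. The norm $\|\cdot\|_{L^2}$ is taken under the law of $x$. The symmetric Hermite tensors are defined by
$$e^{\langle\nu,x\rangle-|\nu|^2/2}=\sum_{l\ge0}\frac{\langle \nu^{\otimes l},\mathrm{He}_l(x)\rangle}{l!}.$$
They satisfy $\int\langle A,\mathrm{He}_l\rangle^2\varphi\le l!\,|A|^2$ for every tensor $A$.

### 3.1 Transformer Architecture

A layer consists of linear attention,
$$H\mapsto H+W_VH\,(W_KH)^\top(W_QH),$$
followed by a token-wise MLP. Liu and Yang (2025) allow an MLP to realize any token-wise function. We keep this convention but restrict its cost.

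A transformer is *efficient* if its width and the cost of each token-wise map are polynomial in $C$, $d$ and the inverse accuracy, uniformly in $N$ and $M$. Cost counts real arithmetic, with square roots, exponentials and symmetric eigendecompositions as primitives.

### 3.2 Augmented In-context Learning

There are $C\ge2$ classes with unknown means $\mu_1,\dots,\mu_C\in\mathbb R^d$. An example is generated by
$$y\sim\mathrm{Uniform}([C]),\qquad x\mid y\sim\mathcal N(\mu_y,I).$$
The isotropic noise level is known and normalized to one. The means may coincide or lie arbitrarily far apart. Put
$$p_i=\varphi(\cdot-\mu_i),\qquad p=\frac1C\sum_ip_i,\qquad f_i=\frac{p_i}{Cp}.$$
Then $f(x)=(f_i(x))_{i\le C}$ is the posterior vector.

The prompt contains $N\ge1$ labeled examples, $M$ unlabeled examples and a query, all independent. The excess risk $\mathcal E$ of a learner is its probability of mislabeling the query minus the Bayes risk $\mathcal R^*$. The minimax excess risk is
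$$\mathcal E^*(N,M)=\inf_{\text{learners}}\ \sup_{\mu_1,\dots,\mu_C}\mathcal E .$$
To label the unlabeled examples themselves, one can treat each half of them as queries for the other half.

### 3.3 Chain-of-Thought Prompting for Augmented ICL

Each data token holds an input, its label if present, its index, and independent auxiliary Gaussian variables. One initial reasoning token holds further Gaussian variables. A CoT step applies the transformer and appends the last output column to the sequence.

We describe our constructions as algorithms that update a state $s$ in *passes*:
$$s\leftarrow \mathsf G\Big(s,\ \sum_j\mathsf F(s,\text{token}_j)\Big).\tag{1}$$
A two-layer transformer performs one pass per CoT step (Lemma C.1).

## 4 Expressiveness with CoT Prompting for Arbitrary Class Means

The means are the wrong target when classes overlap. On the line, for $0<s\le1$, the two configurations $\{s\cos((2\pi j+\alpha)/C)\}_{j\le C}$ with $\alpha\in\{0,\pi\}$ share their first $C-1$ moments. The Hermite expansion then bounds the $\chi^2$ divergence of their mixtures by $Ks^{2C}$. So for fixed $C$, unlabeled data cannot locate the means faster than $M^{-1/(2C)}$, even up to a permutation. This is the familiar moment-matching obstruction (Wu and Yang, 2020).

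We replace the means by the posterior, and permutations by rotations. For a map $\psi$ from $\mathbb R^d$ to the unit ball of $\mathbb R^C$, let
$$\mathrm{err}(\psi)=\min_{O^\top O=I_C}\ \mathbb E_{x\sim p}|\psi(x)-Of(x)|.$$

**Theorem 4.1 (Posterior up to a Rotation).** *Let $\delta\in(0,1/2)$ and $M\ge(Cd/\delta)^K$. There is an efficient two-layer transformer that uses no labels and, after $K\log^2(Cd/\delta)$ CoT steps, outputs an efficiently computable map $\psi$ into the unit ball with $\mathbb E\,\mathrm{err}(\psi)\le\delta$ for all means.*

In particular, $\langle\psi(x),\psi(x')\rangle$ estimates the probability that two examples share a class, with mean error at most $2\delta$. The construction alternates two steps while the noise level is lowered. The proof is in Appendix A.1.

**The E-step.** Suppose that every mean is within $O(\sqrt{\log C})$ of a known center. From one half of the information in an example we compute a vector $h$, and from the other half a conditionally independent copy $h'$. We also build a vector of functions $\Phi$ such that the class means $b_i=\mathbb E[h\mid y=i]$ satisfy $\langle b_i,\Phi\rangle\approx p_i$. Here $p_i$ is the class density at the *original* noise level. Unlabeled data reveal
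$$\mathbb E[hh'^\top]=\frac1C\sum_ib_ib_i^\top.$$
Factoring this matrix gives $(p_i)_{i\le C}$ up to a rotation. The factorization is stable without any eigengap, which is why no separation is needed.

**The M-step.** The denoised version of an input is
$$\sum_if_i(x)\mu_i=C\,\mathbb E_{x'\sim p}\big[\langle f(x),f(x')\rangle\,x'\big].$$
The right side is a linear attention average and does not see the rotation. Denoised inputs serve as centers at the next noise level.

**The label step.** Let $\hat\Sigma$ be the empirical second moment of $\psi$ on fresh unlabeled data, plus $\lambda I$. Set
$$\tilde f(x)=\frac1N\sum_{j=1}^N e_{y_j}\,\psi(x_j)^\top\hat\Sigma^{-1}\psi(x),\tag{2}$$
where $e_i$ is the $i$-th unit vector. Let $\hat f(x)$ be the projection of $\tilde f(x)$ on the probability simplex, and predict $\arg\max_i\hat f_i(x)$.

**Corollary 4.2 (Label Prediction).** *Under the conditions of Theorem 4.1, with a larger $K$, an efficient transformer achieves, for every $N$ and all means,*
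$$\mathbb E\|\hat f-f\|_{L^2}^2\le \frac CN+\delta,\qquad \mathcal E\le\sqrt{\frac{2C}N+2\delta}.$$

The next theorem makes the dependence on $d$ optimal.

**Theorem 4.3 (Excess Risk).** *Let $\varepsilon\in(0,1/2)$ and $M\ge KC^2d+(C/\varepsilon)^K$. There is an efficient two-layer transformer that, after $K\log^2(C/\varepsilon)$ CoT steps, satisfies for all means*
$$\mathcal E\le K\left(\sqrt{\frac CN}+\Big(\frac{Cd}M\Big)^{1/4}\right)+\varepsilon .$$

*Proof sketch.* In **Step 1**, principal component analysis (PCA) finds a $C$-dimensional subspace within distance one of every mean. In **Step 2**, Corollary 4.2 supplies soft pseudo-labels in that subspace. We then run a second PCA for each class, weighted by its pseudo-label. A class with a diffuse posterior has a weak signal in this PCA. **Step 3** shows that such a class also matters less for the risk, and that the two effects cancel. The full proof is in Appendix A.3.

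## 5 Minimax Optimality

We now compare these guarantees with those of arbitrary learners.

**Theorem 5.1 (Lower Bound).** *For all $C\ge2$, $d\ge1$, $N\ge1$ and $M\ge0$,*
$$\mathcal E^*(N,M)\ge c\min\left\{1,\ \sqrt{\frac CN}+\min\Big\{\sqrt{\frac{Cd}N},\Big(\frac{Cd}M\Big)^{1/4}\Big\}\right\}.$$

The term $C^2d$ in Theorem 4.3 comes from PCA. A threshold of this form is conjectured to limit efficient clustering (Lesieur et al., 2016). It is not needed statistically.

**Theorem 5.2 (Unrestricted Computation).** *Let $\varepsilon\in(0,1/2)$. Then $\mathcal E^*(N,M)\le\varepsilon$ whenever*
$$N\ge \frac{KC}{\varepsilon^2}\qquad\text{and}\qquad M\ge\frac{Cd}{\varepsilon^4}\log^K\frac{Cd}\varepsilon+\Big(\frac C\varepsilon\Big)^K .$$

*Proof sketch.* Fit a mixture within $L^1$ distance $\eta$ of $p$. Its means need not be close to the true ones. Nevertheless, projecting on their span raises the Bayes risk by at most $K\sqrt\eta\log(C/\eta)$. We then apply Corollary 4.2 in that span. See Appendix B.2.

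**Corollary 5.3 (The Trade-off).** *Let $\varepsilon\le c$ and $d\ge(C/\varepsilon)^K$. Excess risk $\varepsilon$ is attainable for all means if and only if*
$$N\gtrsim\frac{Cd}{\varepsilon^2}\qquad\text{or}\qquad\Big(N\gtrsim\frac C{\varepsilon^2}\ \text{ and }\ M\gtrsim\frac{Cd}{\varepsilon^4}\Big).$$
*The necessary and sufficient conditions differ by absolute constants in $N$ and by a polylogarithmic factor in $M$. If $\varepsilon\le C^{-1/4}$, they differ only by absolute constants, and an efficient transformer suffices.*

**Remark 5.4.** By Theorem 5.1, no bound of the form $O(1/\sqrt{N+\mathrm{poly}(M)})$ holds uniformly over the means. In the worst case, unlabeled data leave the exponent of $N$ unchanged and remove the dimension from the label cost. The optimal label count $\Theta(C/\varepsilon^2)$ holds in every dimension. Only the matching count of unlabeled examples uses $d\ge(C/\varepsilon)^K$.

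## 6 Conclusion

For arbitrary Gaussian class means, polynomially many unlabeled examples reduce the label cost by a factor of order $d$, and no amount of unlabeled data can do more. The reduction is possible in polynomial time because the posterior is learnable up to a rotation.

Three limitations remain. First, the exponent in $(C/\varepsilon)^K$ is very large, so the construction is not a practical algorithm. Second, we do not know whether this term can be removed, so the optimal $M$ in low dimension is open. Third, our transformer results concern expressiveness under the MLP convention of Section 3.1, and we make no claim about training.

## References

- Ando, R. K. and Zhang, T. (2007). Two-view feature generation model for semi-supervised learning. *ICML*.
- Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2018). Nearly tight sample complexity bounds for learning mixtures of Gaussians via sample compression schemes. *NeurIPS*.
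- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Castelli, V. and Cover, T. (1995). On the exponential value of labeled samples. *Pattern Recognition Letters*.
- Dan, C., Leqi, L., Aragam, B., Ravikumar, P. and Xing, E. (2018). Sample complexity of nonparametric semi-supervised learning. arXiv:1809.03073.
- Diakonikolas, I. and Kane, D. (2024). Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.
- Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Lee, J. D., Lei, Q., Saunshi, N. and Zhuo, J. (2021). Predicting what you already know helps: provable self-supervised learning. *NeurIPS*.
- Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *JASA*.
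- Lesieur, T., De Bacco, C., Banks, J., Krzakala, F., Moore, C. and Zdeborová, L. (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*.
- Li, Y., Chang, X., Kara, M., Liu, X., Roy-Chowdhury, A. and Oymak, S. (2025). When and how unlabeled data provably improve in-context learning. arXiv:2506.15329.
- Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- Liu, R. and Yang, J. (2025). Unlabeled data can provably enhance in-context learning of transformers. *NeurIPS*. arXiv:2601.10058.
- Lutz, P., Haris, T., Chandra, A., Gangrade, A. and Saligrama, V. (2026). Symmetry reveals layerwise dynamics: how transformers perform in-context classification. arXiv:2604.11613.
- Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*.
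- Ratsaby, J. and Venkatesh, S. (1995). Learning from a mixture of labeled and unlabeled examples with parametric side information. *COLT*.
- Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. *FOCS*.
- Ţifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. *NeurIPS*.
- Tosh, C., Krishnamurthy, A. and Hsu, D. (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT*.
- Tuan, D. N. and Hiep, D. Q. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
- Vempala, S. and Wang, G. (2004). A spectral algorithm for learning mixture models. *JCSS*.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
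- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.

---

# Supplementary Materials

## A Proof of Expressiveness

Each empirical average below uses a fresh batch of examples and is one pass of the form (1). By Lemma C.1 it suffices to describe the passes.

### A.1 Proof of Theorem 4.1

Put $R=50\sqrt{\log C}$. We call $m_1,\dots,m_L\in\mathbb R^d$ an *$r$-list* if every $\mu_i$ is within distance $r$ of some $m_a$.

We first need a polynomial approximation of a shifted Gaussian whose error grows slowly with the shift. Tuan and Hiep (2026) use a conformal map for this purpose. Runge's theorem gives a short proof of the $L^1$ version that we need.

**Lemma A.1 (Resummation).** *There is an absolute constant $K_0$ such that, for every $k\ge1$, there are an integer $1\le t\le K_0k$ and reals $\gamma_0,\dots,\gamma_t$ with $|\gamma_l|\le K_0^k$ for which, in every dimension and for every $\nu$,*
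$$\Big\|\varphi(\cdot-\nu)-\varphi\sum_{l=0}^t\frac{\gamma_l}{l!}\langle\nu^{\otimes l},\mathrm{He}_l\rangle\Big\|_1\le K_02^{-k}e^{|\nu|^2/64}.$$

*Proof.* Let $\Omega\subset\mathbb C$ be the open rectangle $-1/6<\mathrm{Re}\,\rho<7/6$, $|\mathrm{Im}\,\rho|<1/6$. The set $Z=\{0\}\cup\{1/\rho:\rho\notin\Omega\}$ is compact and does not contain $1$. The complement of $Z\cup\{1\}$ is connected. Runge's theorem gives a fixed polynomial $P$ with $P(1)=1$ and $|P|\le1/2$ on $Z$. Since $Z$ is symmetric under conjugation, we may take its coefficients real.

Write $P(w)^k=\sum_{j\le t}\beta_jw^j$ and set $\gamma_l=\sum_{j\ge l}\beta_j$. Then $\sum_j\beta_j=1$, and the bounds on $t$ and $\gamma_l$ hold.

Let $F_x(\rho)=\varphi(x)e^{\rho\langle\nu,x\rangle-\rho^2|\nu|^2/2}$. Let $S_j(x)$ be its Taylor polynomial of degree $j$ at $0$, evaluated at $\rho=1$. By the residue theorem,
$$F_x(1)-S_j(x)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{F_x(\rho)\,d\rho}{\rho^{j+1}(\rho-1)}.$$
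Multiply by $\beta_j$ and sum. The function inside the norm in the lemma equals
$$\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{F_x(\rho)\,P(1/\rho)^k}{\rho(\rho-1)}\,d\rho .$$
On $\partial\Omega$ we have $|P(1/\rho)|\le1/2$ and $\int|F_x(\rho)|\,dx=e^{(\mathrm{Im}\rho)^2|\nu|^2/2}\le e^{|\nu|^2/64}$. Integrating over $x$ proves the lemma. ∎

**Lemma A.2 (E-step).** *Given an $R$-list of length $L$ and $\delta\in(0,1/2)$, one can compute a map $\psi$ into the unit ball with $\mathbb E\,\mathrm{err}(\psi)\le\delta$. This takes $O(\log(CL/\delta))$ passes. The number of unlabeled examples, the running time and the cost of evaluating $\psi$ are at most $(CdL/\delta)^K$.*

*Proof.* Choose $k=O(\log(CL/\delta))$ with
$$K_02^{-k}Le^{R^2/32}\le\delta/6,$$
and take $t$ and $\gamma_l$ from Lemma A.1. We write $\mathsf P$ for any quantity bounded by $(CdL/\delta)^K$. Thus $K^t\le\mathsf P$ and $e^{R^2}\le\mathsf P$. The batch size $n$ is chosen last, and $\mathsf P$ never depends on it.

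**Step 1: Encode each example twice.** By Lemma C.2, one example yields two families $(\xi_0,\dots,\xi_t)$ and $(\xi_0',\dots,\xi_t')$. Given $y=i$, all these vectors are independent, with $\xi_0,\xi_0'\sim\mathcal N(\mu_i,4I)$ and $\xi_l,\xi_l'\sim\mathcal N(\mu_i,4tI)$ for $l\ge1$.

Let $a(\xi_0)$ be the index of the center nearest to $\xi_0$, with ties broken by index. Put
$$s_{ai}=\mathbb P(a(\xi_0)=a\mid y=i),\qquad\nu_{ai}=\mu_i-m_a .$$
Suppose $r=|\nu_{ai}|>R$, and let $m_*$ be a center at distance $r_*\le R$ from $\mu_i$. Selecting $a$ requires
$$\langle\xi_0-\mu_i,\,m_a-m_*\rangle\ge(r^2-r_*^2)/2.$$
Since $|m_a-m_*|\le r+r_*$, this has probability at most $e^{-(r-R)^2/32}$. Put $\beta_{ai}^2=4+|\nu_{ai}|^2/t$. Using $r^2\le2(r-R)_+^2+2R^2$ and $\beta_{ai}^{2t}\le64^te^{|\nu_{ai}|^2/64}$, we obtain for all $a$ and $i$
$$s_{ai}\,e^{|\nu_{ai}|^2/64}\le e^{R^2/32},\qquad s_{ai}\,\beta_{ai}^{2t}\le\mathsf P.\tag{3}$$

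For each $a$, define recursively for $l=1,\dots,t$
$$h_{a,0}=\mathbf 1\{a(\xi_0)=a\},\qquad g_{a,l}=h_{a,l-1}\otimes\frac{\xi_l-m_a}{\sqrt t},\qquad h_{a,l}=V_{a,l}^\top\, g_{a,l}.\tag{4}$$
Primed quantities are computed in the same way from the second family. The columns of $V_{a,l}$ are the top $C$ orthonormal eigenvectors of the symmetrized average of $g_{a,l}g_{a,l}'^\top$ over a fresh batch of $n$ examples. If the dimension is below $C$, we keep all eigenvectors. This takes $t$ passes.

Let $J_{a,0}=1$ and $J_{a,l}=(J_{a,l-1}\otimes I)V_{a,l}$. Each $J_{a,l}$ is an isometry from a space of dimension at most $C$ into $(\mathbb R^d)^{\otimes l}$. Put $\tau_{ail}=s_{ai}(\nu_{ai}/\sqrt t)^{\otimes l}$. With the matrices fixed, a fresh example satisfies
$$\mathbb E[g_{a,l}\mid y=i]=(J_{a,l-1}\otimes I)^\top\tau_{ail},\qquad\mathbb E[h_{a,l}\mid y=i]=J_{a,l}^\top\tau_{ail}.$$
Given $y=i$, the second moment matrix of $(\xi_l-m_a)/\sqrt t$ has norm $\beta_{ai}^2$. The vector $g_{a,l}$ has at most $Cd$ coordinates. Hence (3) gives
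$$\mathbb E[|g_{a,l}|^2\mid y=i]\le Cd\,s_{ai}\beta_{ai}^{2l}\le\mathsf P.\tag{5}$$

**Step 2: The encoding retains the tensors $\tau_{ail}$.** Fix $a$ and $i$. Let $\alpha_l$ be the distance from $\tau_{ail}$ to the range of $J_{a,l}$. Let $\eta_l$ be the distance from $\mathbb E[g_{a,l}\mid y=i]$ to the range of $V_{a,l}$. Lemma C.3 and (5) give $\mathbb E\eta_l\le\mathsf Pn^{-1/4}$.

We have $\alpha_0=0$ and $\alpha_l\le\beta_{ai}\alpha_{l-1}+\eta_l$, so $\alpha_l\le\beta_{ai}^t\sum_{j\le t}\eta_j$. We also have $\alpha_l\le|\tau_{ail}|\le s_{ai}\beta_{ai}^t$. Multiplying the two bounds and using (3) gives $\alpha_l^2\le\mathsf P\sum_j\eta_j$. Therefore
$$\mathbb E\alpha_l\le\mathsf Pn^{-1/8}.\tag{6}$$

**Step 3: Decode every class density with the same functions.** Define
$$\Phi_{a,l}(x)=\frac{\gamma_l\,t^{l/2}}{l!}\,\varphi(x-m_a)\,J_{a,l}^\top\mathrm{He}_l(x-m_a).$$
Stack the blocks over $a\le L$ and $0\le l\le t$ to form $h$ and $\Phi$. Pad with zeros so that their dimension is at least $C$. Let $b_i=\mathbb E[h\mid y=i]$. By the Hermite norm bound, $t^l/l!\le e^t$ and (5),
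$$\int|\Phi|\le\mathsf P,\qquad\mathbb E[|h|^2\mid y=i]\le\mathsf P.$$

By construction,
$$\langle b_i,\Phi(x)\rangle=\sum_{a,l}\frac{\gamma_lt^{l/2}}{l!}\,\varphi(x-m_a)\,\big\langle J_{a,l}J_{a,l}^\top\tau_{ail},\,\mathrm{He}_l(x-m_a)\big\rangle .$$
By (6), deleting the projections $J_{a,l}J_{a,l}^\top$ changes this function by at most $\mathsf Pn^{-1/8}$ in expected $L^1$ norm. After the deletion, the terms with index $a$ sum to $s_{ai}$ times the approximation of $p_i$ around $m_a$ given by Lemma A.1. Since $\sum_as_{ai}=1$, inequality (3) and the choice of $k$ give
$$\mathbb E\,\|\langle b_i,\Phi\rangle-p_i\|_1\le\delta/6+\mathsf Pn^{-1/8}\qquad\text{for every }i.\tag{7}$$

**Step 4: Make the decoder computable.** Let $\zeta_1,\dots,\zeta_t$ be independent $\mathcal N(0,tI)$ vectors with average $\bar\zeta$. Distinct vectors $\zeta_j-\bar\zeta$ have cross-covariance $-I$. By Wick's formula, for $l\le t$ and $z\sim\mathcal N(0,I)$,
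$$\mathbb E_\zeta\bigotimes_{j=1}^l(x+\zeta_j-\bar\zeta)=\mathbb E_z(x+\mathrm iz)^{\otimes l}=\mathrm{He}_l(x).$$
Store $n$ independent draws of $(\zeta_j)_{j\le t}$. Define $\hat\Phi$ like $\Phi$, with $\mathrm{He}_l$ replaced by the average of these $n$ rank-one tensors. The recursion (4) applies $J_{a,l}^\top$ to a rank-one tensor, so evaluating $\hat\Phi$ costs $\mathsf Pn$ operations.

If $x\sim\mathcal N(0,I)$, the factors $x+\zeta_j-\bar\zeta$ are independent $\mathcal N(0,tI)$ by Lemma C.2. The image of their tensor product under $J_{a,l}^\top$ therefore has mean square at most $Ct^l$. So, conditionally on the matrices $V_{a,l}$,
$$\mathbb E\int|\hat\Phi-\Phi|\le\sum_{a,l}|\gamma_l|\frac{t^l}{l!}\sqrt{\frac Cn}\le\mathsf Pn^{-1/2}.\tag{8}$$

**Step 5: Factor the paired moment.** Let $G$ be the matrix with rows $b_i^\top/\sqrt C$. Then $A=\mathbb E[hh'^\top]=G^\top G$. On one more batch, compute the average $\bar h$ of $h$ and the symmetrized average $\hat A$ of $hh'^\top$. Let $\hat G$ have rows $\sqrt{(\lambda_j)_+}\,v_j^\top$, where $(\lambda_j,v_j)_{j\le C}$ are the top eigenpairs of $\hat A$.

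The matrix $A$ is positive semidefinite of rank at most $C$. By Weyl's inequality, every discarded eigenvalue of $\hat A$ has modulus at most $\|\hat A-A\|$. Hence $\|\hat G^\top\hat G-A\|\le2\|\hat A-A\|$. Lemmas C.3 and C.4 give a random orthogonal matrix $O$ with
$$\mathbb E\|\hat G-OG\|_F\le\mathsf Pn^{-1/4}.\tag{9}$$
This also holds conditionally on the $V_{a,l}$. Under that conditioning, $\hat G$ and $\bar h$ are independent of $\hat\Phi$ and have expected norm at most $\mathsf P$.

Set $u=\hat G\hat\Phi/\sqrt C$ and $\hat p=\langle\bar h,\hat\Phi\rangle$. We have
$$u-p\,Of=\frac{\hat G(\hat\Phi-\Phi)+(\hat G-OG)\Phi}{\sqrt C}+O\Big(\frac{\langle b_i,\Phi\rangle-p_i}C\Big)_{i\le C}.$$
By (7), (8) and (9), $\mathbb E\int|u-p\,Of|\le\delta/6+\mathsf Pn^{-1/8}$. The same bound holds for $\mathbb E\|\hat p-p\|_1$, because $\mathbb E|\bar h-C^{-1}\sum_ib_i|\le\mathsf Pn^{-1/2}$.

Finally, let $q=\max\{\hat p,|u|\}$ and $\psi=u/q$, with $\psi=0$ where $q=0$. Then $|\psi|\le1$. Since $|f|\le1$, we have $|q-p|\le|\hat p-p|+|u-p\,Of|$. Therefore
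$$p\,|\psi-Of|\le|p-q|+|u-p\,Of|\le|\hat p-p|+2|u-p\,Of|.$$
Integrating gives $\mathbb E\,\mathrm{err}(\psi)\le\delta/2+\mathsf Pn^{-1/8}$. A batch size $n\le(CdL/\delta)^K$ makes this at most $\delta$. ∎

**Lemma A.3 (M-step).** *Let $\delta'\in(0,1/2)$ and $L=\lceil2C\log(C/\delta')\rceil$. Given an $R$-list of length $L$, one can compute a list of length $L$ that is an $(R/2)$-list with probability at least $1-2\delta'$. This takes $O(\log(Cd/\delta'))$ passes and $(Cd/\delta')^K$ examples and operations.*

*Proof.* Let $\bar\mu(x)=\sum_if_i(x)\mu_i$. Since $Cf_ip=p_i$,
$$\bar\mu(x)-x=C\,\mathbb E_{x'\sim p}\big[\langle f(x),f(x')\rangle(x'-x)\big].$$
Take $\psi$ from Lemma A.2 and a fresh batch $x_1,\dots,x_n$. Define
$$\hat\mu(x)=x+\frac Cn\sum_{j=1}^n\langle\psi(x),\psi(x_j)\rangle\,(x_j-x)\,\mathbf 1\{|x_j-x|\le D\}.$$
The function $C\langle f(x),f(x')\rangle p(x)p(x')$ is the density of two independent draws from one random class. Under it, $|x-x'|^2$ has mean $2d$. Bounding the truncation, kernel and sampling errors in turn gives, for $x\sim p$,
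$$\mathbb E|\hat\mu(x)-\bar\mu(x)|\le\frac{2d}D+2CD\,\mathbb E\,\mathrm{err}(\psi)+\frac{CD}{\sqrt n}.$$
Choose $D$, then the accuracy of $\psi$ and $n$, to make this at most $\delta'/(4C)$. All costs are polynomial. By Markov's inequality and $p_i\le Cp$, with probability at least $1-\delta'$ the map $\hat\mu$ satisfies
$$\mathbb P_{x\sim p_i}\big(|\hat\mu(x)-\bar\mu(x)|>1\big)\le1/4\qquad\text{for all }i.$$

Next we bound the error of $\bar\mu$. For $j\ne i$,
$$\mathbb E_{p_i}f_j\le\int\frac{p_ip_j}{p_i+p_j}\le\tfrac12e^{-|\mu_i-\mu_j|^2/8}.$$
Let $r_0=\sqrt{8\log C}\ge2$. The function $re^{-r^2/8}$ decreases for $r\ge2$. Splitting the classes at distance $r_0$ from $\mu_i$ gives
$$\mathbb E_{p_i}|\bar\mu(x)-\mu_i|\le r_0+\tfrac C2r_0e^{-r_0^2/8}\le5\sqrt{\log C}.$$
So an example of class $i$ satisfies $|\hat\mu(x)-\mu_i|\le20\sqrt{\log C}+1\le R/2$ with probability at least $1/2$.

Copy $L$ fresh examples into the state in one pass, and apply $\hat\mu$ to them in another. The resulting list misses some class with probability at most $Ce^{-L/(2C)}\le\delta'$. ∎

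*Proof of Theorem 4.1.* Let $T=\lceil\log_2\sqrt d\rceil$ and $\delta'=\delta/(8T+8)$. Take $L$ as in Lemma A.3. For $\sigma\ge1$ and an independent $\zeta\sim\mathcal N(0,I)$, the vector $(x+\sqrt{\sigma^2-1}\,\zeta)/\sigma$ follows our model with means $\mu_i/\sigma$. Call this level $\sigma$.

A raw example lies within $2\sqrt d$ of its mean with probability at least $3/4$. Hence $L$ raw examples, divided by $2^T$, form an $R$-list at level $2^T$ with probability at least $1-\delta'$.

Doubling an $(R/2)$-list at level $\sigma$ gives an $R$-list at level $\sigma/2$. After $T$ applications of Lemma A.3, we have an $R$-list at level $1$, except with probability at most $(2T+1)\delta'\le\delta/4$. Apply Lemma A.2 with accuracy $\delta/2$. Since $\mathrm{err}(\psi)\le2$ always, $\mathbb E\,\mathrm{err}(\psi)\le\delta$. The number of passes is $O((T+1)\log(Cd/\delta))$. ∎

### A.2 Proof of Corollary 4.2

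Condition on $\psi$, and let $\Sigma=\mathbb E_p[\psi\psi^\top]$. Suppose $\hat\Sigma$ uses $n$ examples. By Markov's inequality,
$$\Sigma\preceq\hat\Sigma\preceq\Sigma+2\lambda I$$
except with probability $1/(\lambda\sqrt n)$. Condition on such a $\hat\Sigma$. The operator
$$(\mathcal Kg)(x)=\psi(x)^\top\hat\Sigma^{-1}\mathbb E_p[\psi g]$$
on $L^2$ is self-adjoint, with $0\preceq\mathcal K\preceq I$.

The estimator (2) is an average of $N$ independent terms with mean $\mathcal Kf$, where $\mathcal K$ acts on each coordinate. Because $|e_y|=1$, its total variance satisfies
$$\mathbb E\|\tilde f-\mathcal Kf\|_{L^2}^2\le\frac1N\,\mathbb E_{x,x'}\big(\psi(x')^\top\hat\Sigma^{-1}\psi(x)\big)^2=\frac{\mathrm{tr}\big((\hat\Sigma^{-1}\Sigma)^2\big)}N\le\frac CN .$$

For the bias, let $O$ attain $\mathrm{err}(\psi)$. Then
$$\|(I-\mathcal K)f\|_{L^2}\le\|f-O^\top\psi\|_{L^2}+\|(I-\mathcal K)\psi\|_{L^2}.$$
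The square of the first term is at most $2\,\mathrm{err}(\psi)$. The square of the second is at most
$$\langle\psi,(I-\mathcal K)\psi\rangle_{L^2}=\mathrm{tr}(\Sigma-\Sigma\hat\Sigma^{-1}\Sigma)\le2\lambda C.$$
Projection on the simplex does not increase the error, and it ensures $|\hat f-f|^2\le2$. Thus
$$\mathbb E\|\hat f-f\|_{L^2}^2\le\frac CN+4\,\mathbb E\,\mathrm{err}(\psi)+4\lambda C+\frac2{\lambda\sqrt n}.$$
Each of the last three terms can be made at most $\delta/3$ at polynomial cost.

Finally, if $i$ maximizes $f(x)$ and $j$ maximizes $\hat f(x)$, then $f_i(x)-f_j(x)\le\sqrt2\,|\hat f(x)-f(x)|$. Taking expectations gives the bound on $\mathcal E$. ∎

### A.3 Proof of Theorem 4.3

It suffices to prove the bound with $K\varepsilon$ in place of $\varepsilon$. We may assume $N\ge C$. If $d\le C/\varepsilon$, Corollary 4.2 with $\delta=\varepsilon^2$ proves the claim. So assume $d>C/\varepsilon$, which implies $e^{-d/2}\le\varepsilon$.

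Split the unlabeled examples into four groups of size $n=\lfloor M/4\rfloor$, and the labeled examples into two halves. For a subspace $U$, let $\mathcal R_U^*$ be the Bayes risk when only the projection of $x$ on $U$ is observed.

**Step 1: A coarse subspace.** Write the first group as an $n\times d$ matrix $X=\Theta+Z$, where the rows of $\Theta$ are class means and $Z$ is standard Gaussian. Let $U_1$ be spanned by the top $C$ eigenvectors of $X^\top X$. Let $\Pi$ be the projection in $\mathbb R^n$ on the span of the class indicator vectors.

By Chernoff's bound and Lemma C.5(a), except with probability $K\varepsilon$, every class occurs at least $n/(2C)$ times and all unit vectors $v$ satisfy
$$|Zv|\le\sqrt n+2\sqrt d,\qquad|(I-\Pi)Zv|\ge\sqrt{n-C}-2\sqrt d,\qquad|\Pi Zv|\le3\sqrt d .$$
Let $v\perp U_1$ be a unit vector. Since $\Theta$ has rank at most $C$, we have $|Xv|\le\|Z\|$. Also $(I-\Pi)X=(I-\Pi)Z$. Therefore
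$$|\Pi Xv|^2=|Xv|^2-|(I-\Pi)Zv|^2\le C+8\sqrt{nd},$$
and so $|\Theta v|\le|\Pi Xv|+|\Pi Zv|\le6(nd)^{1/4}$.

Let $r_i$ be the component of $\mu_i$ orthogonal to $U_1$. Since $|\Theta v|^2\ge\frac n{2C}\langle v,\mu_i\rangle^2$ and $n\ge KC^2d$,
$$|r_i|^2\le72\,C\sqrt{d/n}\le1\qquad\text{for all }i.$$
From now on we condition on such a subspace $U_1$.

**Step 2: Refinement with pseudo-labels.** Write $x=(x^\parallel,z)\in U_1\oplus U_1^\perp$. Let $w_i=\mathbb P(y=i\mid x^\parallel)$ and $\omega_i=\|w_i\|_{L^2}$. Then
$$\omega_i\ge\mathbb Ew_i=1/C\ge\sqrt{d/n},\qquad\sum_i\omega_i\le\Big(C\sum_i\omega_i^2\Big)^{1/2}\le\sqrt C.$$
Apply Corollary 4.2 in $U_1$, using the second group and the first half of the labels. This gives functions $\hat w_i(x^\parallel)\in[0,1]$. Their errors $\delta_i=\|\hat w_i-w_i\|_{L^2}$ satisfy $\mathbb E\sum_i\delta_i^2\le3C/N+\varepsilon^2$.

On the third group, compute the following matrices on $U_1^\perp$:
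$$\hat A_i=\frac1n\sum_j\hat w_i(x_j^\parallel)\,(z_jz_j^\top-I).$$
Given $\hat w$, the mean of $\hat A_i$ is
$$A_i=\sum_{l=1}^C\mathbb E[\hat w_iw_l]\,r_lr_l^\top\ \succeq\ \mathbb E[\hat w_iw_i]\,r_ir_i^\top .$$
For a unit vector $v$ and an integer $k\ge2$, the bounds $|r_l|\le1$ and $0\le\hat w_i\le1$ give
$$\mathbb E\big|\hat w_i(x^\parallel)(\langle v,z\rangle^2-1)\big|^k\le k!\,K^k\,\|\hat w_i\|_{L^2}^2 .$$
Here we used that $x^\parallel$ and $z$ are independent given $y$. Apply Lemma C.5(b) with $s=5d$ on a $1/4$-net of the sphere with at most $9^d$ points. Except with probability $K\varepsilon$, for all $i$,
$$\|\hat A_i-A_i\|\le K\Big(\|\hat w_i\|_{L^2}\sqrt{d/n}+d/n\Big).$$

Let $U_2$ be spanned by $U_1$ and the top $C$ eigenvectors of every $\hat A_i$. Its dimension is at most $C+C^2$. Let $q_i$ be the component of $\mu_i$ orthogonal to $U_2$. By Lemma C.3(a),
$$\mathbb E[\hat w_iw_i]\,|q_i|^2\le2\|\hat A_i-A_i\|.$$

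If $\delta_i\le\omega_i/2$, then $\mathbb E[\hat w_iw_i]\ge\omega_i^2/2$ and $\|\hat w_i\|_{L^2}\le2\omega_i$. In this case $\omega_i^2|q_i|^2\le K\omega_i\sqrt{d/n}$. If $\delta_i>\omega_i/2$, then $\omega_i^2|q_i|^2\le4\delta_i^2$, because $|q_i|\le1$. Summing over $i$ gives
$$\sum_i\omega_i^2|q_i|^2\le K\sqrt{\frac{Cd}n}+4\sum_i\delta_i^2.\tag{10}$$

**Step 3: The cost of projecting.** Let $Q$ be the law under which $x^\parallel$ has its true marginal and $z$ is an independent standard Gaussian. Put $\Lambda(v)=e^{\langle v,z\rangle-|v|^2/2}$. The measure $\mathbb P(x\in\cdot\,,\,y=i)$ has density
$$w_i\,\Lambda(r_i)=w_i\,\Lambda(r_i-q_i)\,\Lambda(q_i)$$
with respect to $Q$. The three factors on the right are independent under $Q$. Projecting on $U_2$ replaces the last one by $1$. Hence
$$
\begin{aligned}
\mathcal R_{U_2}^*-\mathcal R^*&\le\mathbb E_Q\max_i\,w_i\,\Lambda(r_i-q_i)\,|\Lambda(q_i)-1|\\
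&\le\Big(\sum_i\omega_i^2\,e^{|r_i-q_i|^2}\big(e^{|q_i|^2}-1\big)\Big)^{1/2}\le\Big(e\sum_i\omega_i^2|q_i|^2\Big)^{1/2}.
\end{aligned}
$$
By (10), and including the exceptional events,
$$\mathbb E[\mathcal R_{U_2}^*-\mathcal R^*]\le K\big((Cd/M)^{1/4}+\sqrt{C/N}+\varepsilon\big).$$

Finally, apply Corollary 4.2 in $U_2$ to the remaining examples. The resulting classifier has expected risk at most $\mathcal R_{U_2}^*+K(\sqrt{C/N}+\varepsilon)$. Both uses of the corollary are in dimension at most $C+C^2$, so they need $(C/\varepsilon)^K$ unlabeled examples and $O(\log^2(C/\varepsilon))$ passes. The two PCA steps take one pass each. ∎

## B Proof of Minimax Optimality

### B.1 Proof of Theorem 5.1

Fix $d'\in\{1,d\}$ and $s\in(0,1]$. For $k\le\lfloor C/2\rfloor$, draw $\tau_k$ independently and uniformly from $\{\pm1\}^{d'}$. Let $\theta_k=s\tau_k/\sqrt{d'}$, padded with zeros. Give classes $2k-1$ and $2k$ the means $k\Delta e_1\pm\theta_k$. If $C$ is odd, the last class has mean $0$.

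Reveal to the learner the pair index of every example, including the query. This can only lower the best achievable error. As $\Delta\to\infty$, the original Bayes risk converges to that of the revealed problem, uniformly in $\tau$. It therefore suffices to treat the revealed problem, in which the offsets $k\Delta e_1$ can be subtracted.

**Step 1: Reduction to estimating signs.** Within pair $k$, a classifier is a function $g:\mathbb R^d\to[-1,1]$ giving the expected predicted sign. For $z\sim\mathcal N(0,I)$, its excess risk on the pair is
$$\tfrac12e^{-s^2/2}\,\mathbb E\big[|\sinh\langle\theta_k,z\rangle|-g(z)\sinh\langle\theta_k,z\rangle\big]\ \ge\ \tfrac12e^{-1/2}\big(\kappa s-\langle\theta_k,b\rangle\big).$$
Here $\kappa=\sqrt{2/\pi}$ and $b=\mathbb E[g(z)z]$, and we used $|\sinh a|\ge|a|$. Note that $|b|\le\kappa$.

Let $v$ be the largest total variation distance between the laws of the training data under two sign arrays that differ in one entry. Then $\mathbb E\big(\mathbb E[\tau_{kj}\mid\text{data}]\big)^2\le v$ for every $j$. Since $b$ is a function of the data,
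$$\mathbb E\langle\theta_k,b\rangle\le\kappa\,\mathbb E\big|\mathbb E[\theta_k\mid\text{data}]\big|\le\kappa s\sqrt v.$$
The query falls in a pair with probability at least $2/3$. So $\mathcal E^*\ge cs$ whenever $v\le1/2$.

**Step 2: Bounding the divergence.** Flip one sign, changing $\theta_k$ from $\theta$ to $\theta'$. A labeled example from this pair has Kullback–Leibler divergence $2s^2/d'$.

An unlabeled example from the pair has density $\varphi(z)e^{-s^2/2}\cosh\langle\theta,z\rangle$. Its divergence is at most the $\chi^2$ divergence, which is at most
$$\mathbb E\big(\cosh\langle\theta,z\rangle-\cosh\langle\theta',z\rangle\big)^2=\big(e^{2s^2/d'}-1\big)\big(e^{2s^2(1-1/d')}-1\big)\le\frac{49s^4}{d'}\mathbf 1\{d'>1\}.$$
Each example belongs to the pair with probability $2/C$. The total divergence is therefore at most
$$\frac{4Ns^2}{Cd'}+\frac{98Ms^4}{Cd'}\mathbf 1\{d'>1\}.$$
This is at most $1/2$ for each of the two choices
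$$d'=1,\ \ s=\tfrac15\min\Big\{1,\sqrt{\tfrac CN}\Big\};\qquad d'=d,\ \ s=\tfrac15\min\Big\{1,\sqrt{\tfrac{Cd}N},\big(\tfrac{Cd}M\big)^{1/4}\Big\}.$$
Pinsker's inequality then gives $v\le1/2$. Averaging the two lower bounds proves the theorem. ∎

### B.2 Proof of Theorem 5.2

**Lemma B.1 (Projection on a Fitted Span).** *Let $q$ be a mixture of identity-covariance Gaussians with means in a subspace $U$. If $\|p-q\|_1\le\eta$ for some $\eta\in(0,1/2]$, then*
$$\mathcal R_U^*-\mathcal R^*\le K\sqrt\eta\,\log(C/\eta).$$

*Proof.* Define $x^\parallel,z,r_i,w_i,Q$ and $\Lambda$ as in Appendix A.3, with $U$ in place of $U_1$. Under $q$, the vector $z$ is standard Gaussian and independent of $x^\parallel$. Hence $\|q-Q\|_1\le\eta$ and $\|p-Q\|_1\le2\eta$.

**Step 1: Few classes are far from $U$.** Let $\rho=\sqrt{8\log(C/\eta)}$. Call class $i$ *far* if $|r_i|>\rho$, and *near* otherwise. Consider the event that $\langle r_i,z\rangle\ge|r_i|^2/2$ for some far class $i$. Its $Q$-probability is at most $Ce^{-\rho^2/8}=\eta$, so its $p$-probability is at most $2\eta$. It has probability at least $1/2$ under each far class. The fraction of far classes is therefore at most $4\eta$. It follows that
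$$S=\sum_{i\text{ near}}w_i\Lambda(r_i)\qquad\text{satisfies}\qquad\mathbb E_Q|S-1|\le6\eta .$$
All remaining expectations are under $Q$.

**Step 2: A second-moment test.** Write $z=z_0+z_1/\rho$, with $z_0\sim\mathcal N(0,(1-\rho^{-2})I)$ and $z_1\sim\mathcal N(0,I)$ independent. Let $\mathcal F$ be generated by $(x^\parallel,z_0)$. Then $w_i\Lambda(r_i)=X_i\ell_i$, where
$$X_i=\mathbb E[w_i\Lambda(r_i)\mid\mathcal F],\qquad\ell_i=e^{\langle r_i/\rho,z_1\rangle-|r_i|^2/(2\rho^2)}.$$
Put
$$H=\sum_{i\text{ near}}X_i\,r_ir_i^\top,\qquad T=\frac{\langle H,\,z_1z_1^\top-I\rangle}{\|H\|_F},$$
with $T=0$ if $H=0$. Weighting by $\ell_i$ shifts the mean of $z_1$ to $r_i/\rho$. Hence
$$\mathbb E[(S-1)T]=\rho^{-2}\,\mathbb E\|H\|_F.$$

Given $\mathcal F$, the variable $T$ is a quadratic polynomial in $z_1$. Its second moment is at most $7$ under every shift of length at most one. Lemma C.5(c) gives $\mathbb E[(S+1)|T|^k]\le2(3k)^k$ for $k\ge2$. By Hölder's inequality,
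$$\mathbb E|(S-1)T|\le(6\eta)^{1-1/k}\,2^{1/k}\,3k.$$
Taking $k=\max\{2,\log(1/\eta)\}$ yields
$$\omega:=\mathbb E\|H\|_F\le K\eta\log^2(C/\eta).$$

**Step 3: From the test to the risk.** We have
$$
\begin{aligned}
\mathcal R_U^*-\mathcal R^*&=\mathbb E\max_iw_i\Lambda(r_i)-\mathbb E\max_iw_i\\
&\le4\eta+\mathbb E\max_{1<|r_i|\le\rho}X_i\ell_i+\mathbb E\max_{|r_i|\le1}w_i|\Lambda(r_i)-1|,
\end{aligned}
$$
where an empty maximum is zero.

All cross terms in $\|H\|_F^2$ are nonnegative, so $\|H\|_F^2\ge\sum_{i\text{ near}}X_i^2|r_i|^4$. Given $\mathcal F$, the first maximum therefore has mean at most
$$\Big(e\sum_{1<|r_i|\le\rho}X_i^2\Big)^{1/2}\le\sqrt e\,\|H\|_F.$$
Given $x^\parallel$, the second maximum has mean at most
$$\Big(2\sum_{|r_i|\le1}w_i^2|r_i|^2\Big)^{1/2}\le\Big(2\max_{|r_i|\le1}w_i|r_i|^2\Big)^{1/2}\le\big(2\,\|\mathbb E[H\mid x^\parallel]\|_F\big)^{1/2}.$$
The last step uses $\mathbb E[H\mid x^\parallel]=\sum_{i\text{ near}}w_ir_ir_i^\top$. By Jensen's inequality,
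$$\mathcal R_U^*-\mathcal R^*\le4\eta+\sqrt e\,\omega+\sqrt{2\omega}.$$
The left side is also at most one, and the lemma follows. ∎

*Proof of Theorem 5.2.* We use the following result of Ashtiani et al. (2018). A mixture of $C$ axis-aligned Gaussians in $\mathbb R^d$, with arbitrary parameters, can be learned to $L^1$ error $\eta$ with failure probability $\delta$ from $(Cd/\eta^2)\,\mathrm{polylog}(Cd/(\eta\delta))$ samples.

Take $\eta=c\varepsilon^2/\log^2(C/\varepsilon)$. Apply this result with error $\eta/2$ and $\delta=\varepsilon/4$. Choose a mixture $q$ in our model within $\eta/2$ of the estimate. When the estimate succeeds, such a $q$ exists and $\|p-q\|_1\le\eta$.

Let $U$ be a subspace of dimension $\min\{C,d\}$ that contains the means of $q$. For small $c$, Lemma B.1 gives $\mathcal R_U^*-\mathcal R^*\le\varepsilon/4$. Apply Corollary 4.2 in $U$, with all the labels and $(C/\varepsilon)^K$ fresh unlabeled examples. This adds at most $\varepsilon/2$ to the risk. ∎

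### B.3 Proof of Corollary 5.3

Necessity follows from Theorem 5.1.

The second condition is sufficient by Theorem 5.2, since $(C/\varepsilon)^K\le d$. If $\varepsilon\le C^{-1/4}$, then $C^2d\le Cd/\varepsilon^4$. Theorem 4.3 then applies and loses no logarithmic factor.

For the first condition, classify by the nearest empirical class mean $\hat\mu_i$, which one pass computes. Set $\hat\mu_i=0$ for a class with no labels. The excess risk is at most the expectation of
$$\frac1C\sum_i\|\varphi(\cdot-\hat\mu_i)-p_i\|_1\le\frac2C\sum_i\min\{1,|\hat\mu_i-\mu_i|\}.$$
If class $i$ has $n_i\sim\mathrm{Bin}(N,1/C)$ labels, then
$$\mathbb E\min\{1,|\hat\mu_i-\mu_i|^2\}\le\mathbb E\frac{2d}{n_i+1}\le\frac{2Cd}N.$$
Hence $\mathcal E\le\sqrt{8Cd/N}$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (One Pass per CoT Step).** *An algorithm of the form (1) is executed by a two-layer transformer at one pass per CoT step. The width is linear in the sizes of a token, the state and a value of $\mathsf F$. The MLPs evaluate $\mathsf F$ and $\mathsf G$.*

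*Proof.* Give each token a constant coordinate, a type flag, an increment slot and three work slots. The work slots start at zero, and so does the increment slot of a data token. The first reasoning token holds the initial state in its increment slot. The state includes a pass counter and any stored randomness.

In both layers the keys and queries read the constant coordinate, so all attention scores equal one. The first attention layer sums the increments, which gives every token the current state $s$. The first MLP writes $\mathsf F(s,\text{token}_j)$ into each data token. The second attention layer sums these messages. In a reasoning token, the second MLP writes the new state minus $s$ into the increment slot and clears the work slots. After the last column is appended, the increments sum to the new state. A final pass evaluates the classifier at the query token. ∎

**Lemma C.2 (Gaussian Splitting; see Leiner et al., 2025).** *Let $s_1,\dots,s_k>0$ sum to one. Let $x\sim\mathcal N(\mu,I)$ and $\zeta_j\sim\mathcal N(0,I/s_j)$ be independent. Then the vectors $\xi_j=x+\zeta_j-\sum_ls_l\zeta_l$ are independent, with $\xi_j\sim\mathcal N(\mu,I/s_j)$.*

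*Proof.* They are jointly Gaussian with mean $\mu$, and
$$\mathrm{Cov}(\xi_j,\xi_l)=\big(1+\mathbf 1\{j=l\}/s_j-2+1\big)I.\qquad∎$$

**Lemma C.3 (Low-rank Estimation).**

*(a) Let $A\succeq0$ have rank at most $C$, and let $\hat A$ be symmetric. Let $\Pi$ project on a subspace that contains the top $C$ eigenvectors of $\hat A$. If $A\succeq\alpha bb^\top$ with $\alpha\ge0$, then $\alpha|b-\Pi b|^2\le2\|\hat A-A\|$.*

*(b) Let $g$ and $g'$ be independent and identically distributed given $y$, with $\mathbb E[g\mid y=i]=b_i$ and $\mathbb E[|g|^2\mid y=i]\le B$. Let $\hat A$ be the symmetrized average of $n$ independent copies of $gg'^\top$, and let $A=C^{-1}\sum_ib_ib_i^\top$. Then $\mathbb E\|\hat A-A\|\le B/\sqrt n$.*

*Proof.* For (a), let $v$ be a unit vector with $\Pi v=0$. By Weyl's inequality,
$$v^\top Av\le\lambda_{C+1}(\hat A)+\|\hat A-A\|\le2\|\hat A-A\|.$$
Take $v$ parallel to $b-\Pi b$. For (b), $\hat A$ is unbiased and $\mathbb E\|\hat A-A\|_F^2\le\mathbb E[|g|^2|g'|^2]/n\le B^2/n$. ∎

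**Lemma C.4 (Stability of Factorization).** *For $G,\hat G\in\mathbb R^{C\times D}$, there is an orthogonal matrix $O$ with*
$$\|\hat G-OG\|_F^2\le2C\,\|\hat G^\top\hat G-G^\top G\|.$$

*Proof.* Let $A=G^\top G$ and $B=\hat G^\top\hat G$. By polar decomposition,
$$\max_O\langle\hat G,OG\rangle=\|\hat GG^\top\|_*=\|B^{1/2}A^{1/2}\|_*\ge\mathrm{tr}(B^{1/2}A^{1/2}).$$
So the best $O$ satisfies $\|\hat G-OG\|_F^2\le\|B^{1/2}-A^{1/2}\|_F^2$. The inequality of Powers and Størmer (1970) states that $\|B^{1/2}-A^{1/2}\|_F^2\le\|B-A\|_*$ for positive semidefinite matrices. Finally, $B-A$ has rank at most $2C$. ∎

**Lemma C.5 (Standard Inequalities).**

*(a) (Vershynin, 2012, Corollary 5.35.) Let $Z$ be an $a\times b$ standard Gaussian matrix. With probability at least $1-2e^{-s^2/2}$, every unit vector $v$ satisfies $\big||Zv|-\sqrt a\big|\le\sqrt b+s$.*

*(b) (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10.) Let $Y_1,\dots,Y_n$ be i.i.d. with $\mathbb E|Y_1|^k\le k!\,\sigma^2b^{k-2}/2$ for all integers $k\ge2$. With probability at least $1-2e^{-s}$, their average is within $\sigma\sqrt{2s/n}+bs/n$ of its mean.*

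*(c) (Hypercontractivity; Janson, 1997, Theorem 5.10.) A polynomial $T$ of degree at most two in Gaussian variables satisfies $(\mathbb E|T|^k)^{1/k}\le(k-1)(\mathbb ET^2)^{1/2}$ for every $k\ge2$.*
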